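# Subset Selection After Any Number of Biased Swaps: Local Bias Nearly Preserves the Order Within Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the selection of $k$ out of $m$ candidates from rankings that are biased against a group. Guarantees for fairness constraints typically assume that bias leaves the order within each group intact. This fails in the swapping-based model of Boehmer, Celis, Huang, Mehrotra, and Vishnoi, where $t$ random swaps demote disadvantaged candidates and a swap of length $d$ has weight $\phi^d$. Their guarantee requires $t\phi<1$. We give guarantees for every $t$.

Let $R=1/(1-\phi)$. From any ranking and after any number of swaps, a candidate's rank within its group changes by $O(\sqrt{mR})$ on average. This is tight when $R$ lies between a large constant and a small multiple of $m$. The upper bound extends to a general class of local biases.

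We derive two consequences. First, for fixed $\phi$ and enough i.i.d. voters from a Mallows or utility-based model, a representational constraint recovers a $1-o(1)$ fraction of the optimal Borda score. This requires either $k\ge m^{3/4+\Omega(1)}$, or groups of linear size that are evenly spread in the latent rankings. Second, consider any electorate in which groups of linear size are spread as evenly as a random partition. Re-interleaving the ballots then recovers every Lipschitz score, including normalized Borda, Chamberlin–Courant, and Monroe, with expected loss $\tilde O(\sqrt{R/m})$. In the above range of $R$, no algorithm improves this rate for the Lipschitz class by more than logarithmic factors.

## 1 Introduction

Hiring panels, juries, and electorates choose a few candidates by aggregating many rankings. If the rankings are biased against a group, the chosen committee can be poor by the voters' own unbiased standards. Kleinberg and Raghavan [KR18] showed that reserving places for the disadvantaged group can raise this latent quality. Later work extended their conclusion to ranking [CMV20] and to intersecting groups [MPV22].

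These results share a premise: bias distorts comparisons between groups but preserves comparisons within a group. A constraint can then correct the number of seats each group receives, and the biased evaluations can be trusted to fill them.

Boehmer et al. [BCH+23] brought this question to multiwinner voting, under an approximate form of the premise that they call order preservation. They also proposed a model in which order preservation cannot be taken for granted. In their *swapping-based model*, bias accumulates through $t$ small acts. Each act exchanges a disadvantaged candidate with an advantaged candidate ranked lower, and a pair at distance $d$ is chosen with weight $\phi^d$. Any swap that passes over a member of the same group damages the order within that group.

Their analysis adds up the damage one swap at a time, and so requires $t\phi<1$. Their simulations, however, take $\phi=1/2$ and continue until the groups are completely separated, which takes order $m^2$ swaps. Representational constraints still recover more than 99% of the optimal Borda score. By then a typical candidate has passed, or been passed by, members of its own group order $m$ times. This raises a question: *can an accumulation of small biased acts destroy the information that interventions need, or does order preservation arise on its own?*

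**Our Contributions.** We prove that it arises on its own, as long as swaps are short compared with the ranking. Call $R=1/(1-\phi)$ the *range* of the bias.

Our main theorem (Theorem 4.1) shows that the passings cancel. Candidates can move by order $m$ positions, but their ranks within their groups move by $O(\sqrt{mR})$ on average and, with high probability, by $\tilde O(\sqrt{mR})$ at most. This holds for every initial ranking and every number of swaps. It also holds when swap rates vary, within constant factors and with bounded influence, with the position and the surrounding group labels. A version with a time horizon allows any number of groups and swaps in both directions.

We then obtain three results on selection.

1. **Representational constraints work for every $t$** (Theorem 4.3). This holds for Borda under i.i.d. latent models such as Mallows and the utility-based model of [BCH+23]. For fixed $\phi$, it covers arbitrary groups when $k\ge m^{3/4+\Omega(1)}$, and every $k$ when the groups have linear size and are evenly spread.
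2. **Arbitrary electorates can be debiased** (Theorem 4.4). For evenly spread groups of linear size, a fixed repair of each ballot recovers every Lipschitz score function. It needs neither independent voters nor knowledge of the bias. This gives an intervention for greedy Chamberlin–Courant and greedy Monroe, two rules named as open cases in [BCH+23].
3. **The rate is optimal** (Theorems 6.1 and 6.2). For $R$ between a large constant and a small multiple of $m$, the loss $\tilde O(\sqrt{R/m})$ cannot be improved for the Lipschitz class beyond logarithmic factors, already for $k=1$. When $R$ is linear in $m$, every algorithm loses a constant even for Borda, however many voters it sees.

## 2 Other Related Work

The closest work is [BCH+23]. Its result for the swapping-based model covers score functions, such as SNTV, that ours do not, but only for $t\phi<1$. Emelianov et al. [EGGL22] study another departure from order preservation, namely group-dependent noise in a single numerical score. Ferrara et al. [FBF+24] estimate evaluator biases in a parametric model of pairwise comparisons. Recent work on fair aggregation and fair committees [CMSY26, GGTT26] optimizes under group constraints and takes the reported preferences as correct.

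Comparing candidates by their quantiles within groups is a known idea [FFM+15, KRW17], closely related to the ranking constraints of [CMV20]. Our repair applies it to each ballot. What is new is that it remains accurate after the order within groups has been disturbed.

In continuous time, the swapping-based model is an asymmetric exclusion process in which particles can overtake each other [Lig85]. For a tagged particle in equilibrium, Saada [Saa87] proved a law of large numbers, Sethuraman [Set06] proved diffusive variance bounds in the sense of Laplace transforms, and Zhao [Zha24] treated long jumps. Rezakhanlou [Rez94] derived macroscopic trajectories out of equilibrium. We need a quantitative bound for every initial configuration, with the right dependence on the range, and for rates that need not be translation invariant.

Our proof borrows three ideas. Bounding displacement by entropy goes back to Nash [Nas58]. Entropy increments are used to compare nearby starting points in [BDKY15]. Short cycles replace reversibility in [Mat06]. We apply these ideas to the entropy of a candidate's rank *conditional on the group labels of all positions*, which removes the need for an invariant measure.

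## 3 Models of Score Functions, Bias, and Interventions

There are $m\ge3$ candidates, partitioned into groups $G_1,\dots,G_p$, and $G(c)$ is the group of candidate $c$. Except in Definition 3.5 and Theorem 4.1(1), we take $p=2$, with $G_2$ disadvantaged.

For a ranking $\sigma$, let $\mathrm{pos}_\sigma(c)$ be the position of $c$, and let $\mathrm{rk}_\sigma(c)$ be its *rank* among the members of $G(c)$. The *pattern* of $\sigma$ is the word $\eta\in[p]^m$ listing the group at each position. Voter $v\in[n]$ has a latent ranking $\sigma_v$ and reports a biased ranking $\hat\sigma_v$. Logarithms are natural.

### 3.1 Score Functions

A score function assigns a value $F(S,P)$ to a size-$k$ committee $S$ and a profile $P$. We write $F(S)$ for the value on the latent profile, and $\mathrm{OPT}=\max_S F(S)$. The Borda score is $\sum_v\sum_{c\in S}(m-\mathrm{pos}_{\sigma_v}(c))$.

**Definition 3.1 (Lipschitz score function).** $F$ is *Lipschitz* if for all $S$ and all profiles $P=(\sigma_v)$ and $P'=(\sigma'_v)$,
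$$|F(S,P)-F(S,P')|\le \frac1{nm}\sum_v\max_c|\mathrm{pos}_{\sigma_v}(c)-\mathrm{pos}_{\sigma'_v}(c)|.$$

Borda divided by $nkm$ is Lipschitz. The Chamberlin–Courant (CC) and Monroe scores maximize $\sum_v (m-\mathrm{pos}_{\sigma_v}(c_v))$ over all assignments, respectively all balanced assignments, of voters $v$ to members $c_v\in S$. Divided by $nm$, both are Lipschitz. For all three normalized scores, a random committee shows that $\mathrm{OPT}\ge 1/3$, so additive guarantees are also multiplicative.

### 3.2 Latent Preferences

Let $\sigma^{cc'}$ be the ranking $\sigma$ with $c$ and $c'$ exchanged.

**Definition 3.2 (Complete consensus; see [CFV91]).** Under a distribution $\mu$ on rankings, $c$ *dominates* $c'$ if $\mu(\sigma)\ge\mu(\sigma^{cc'})$ whenever $\sigma$ places $c$ above $c'$. We say $\mu$ has *complete consensus* if, of any two candidates, one dominates the other.

The uniform and Mallows distributions have this property. So does the utility-based model of [BCH+23], which sorts independent utilities that are uniform on $[0,\omega_c]$, with $\omega_c>0$. Indeed, their densities satisfy $f_c(w)f_{c'}(w')\ge f_c(w')f_{c'}(w)$ when $\omega_c\ge\omega_{c'}$ and $w>w'$.

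**Definition 3.3 (Imbalance).** The imbalance of a ranking is
$$\mathrm{imb}(\sigma)=\max_c\Big|\mathrm{pos}_\sigma(c)-\frac{m}{|G(c)|}\mathrm{rk}_\sigma(c)\Big|.$$
The imbalance of the electorate is $b=\frac1n\sum_v\mathbb E\,\mathrm{imb}(\sigma_v)$.

Suppose the groups have sizes at least $\rho m$ and form a uniformly random partition independent of the latent profile, as in the simulations of [BCH+23]. Then $b=O(\sqrt m/\rho)$ for every profile. To see this, let $Y_x$ be the centered number of members of a group in the first $x$ positions. Apply Doob's inequality to the martingale $Y_x/(m-x)$ on the first half of the ranking, and argue symmetrically on the second half.

### 3.3 Local Bias

For $\phi\in[0,1)$ and $d\ge1$, let $R=1/(1-\phi)$ and $q(d)=(1-\phi)\phi^{d-1}$, with $0^0=1$. Then
$$\sum_d q(d)=1,\qquad \sum_d d\,q(d)=R,\qquad q(d)\,q(d')\ge \frac{q(d+d')}{R}.\tag{1}$$
For a pair of positions $e=\{x,y\}$, write $q(e)=q(|x-y|)$.

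**Definition 3.4 (Swapping-based model [BCH+23]).** Repeat the following $t$ times. Choose positions $x<y$ with $\eta_x=2$ and $\eta_y=1$, with probability proportional to $q(y-x)$, and swap their occupants. Do nothing if there is no such pair. We allow $t=\infty$.

**Definition 3.5 (Local bias).** Fix $\phi$, a constant $\kappa\ge1$, and a set $E$ of ordered pairs of distinct groups. A pair $e=\{x<y\}$ is *active* in $\eta$ if $(\eta_x,\eta_y)\in E$. A *local bias* is a continuous-time Markov chain that swaps the occupants of $e$ at rate $q(e)\lambda(\eta,e)$, where:

- $\lambda(\eta,e)\in[1/\kappa,1]$ if $e$ is active, and $\lambda(\eta,e)=0$ otherwise;
- (bounded influence) $\sum_e q(e)\,|\lambda(\eta,e)-\lambda(\eta',e)|\le\kappa$ whenever $\eta$ and $\eta'$ differ by a transposition.

The bias is *one-sided* if $p=2$ and $E=\{(2,1)\}$.

The swapping-based model is the jump chain of the one-sided bias with $\lambda=1$ on active pairs, for which $\kappa=4$ suffices. Other choices of $\lambda$ can, for example, make the bias stronger near the top of the ranking, or against a candidate whose neighbors belong to the other group.

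We construct the chain from independent Poisson clocks. The clock of $e$ rings at rate $q(e)$, and each ring carries an independent uniform mark in $[0,1]$. The swap is executed if the mark is below $\lambda(\eta,e)$. We use $s$ and $T$ for continuous time, and $t$ for the number of swaps.

### 3.4 Interventions

Following [BCH+23], let $\hat S_\ell$ maximize the score on the biased profile subject to $|S|=k$ and $|S\cap G_2|\ge\ell$. Their Problem 2 asks whether $F(\hat S_\ell)\approx\mathrm{OPT}$ for some $\ell$.

Our second intervention, *ballot repair*, sorts each reported ranking by $\mathrm{rk}_{\hat\sigma_v}(c)/|G(c)|$, breaking ties arbitrarily. The voting rule is then run on the repaired ballots.

## 4 Algorithmic Results

Unless stated otherwise, $C$ denotes a constant that depends only on $\kappa$ and may change from line to line. Put
$$r=\sqrt{mR}\,\log^{3/2}m.$$

### 4.1 Main Theorem

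A *passing* occurs when a swap carries a candidate over another member of its group. Let $N_T(c)$ count the passings up to time $T$ that involve $c$ in either role. Let $\mathrm{rk}_s(c)$ be the rank of $c$ at time $s$, and let
$$\Delta=\max_c\sup_s|\mathrm{rk}_s(c)-\mathrm{rk}_0(c)|.$$

**Theorem 4.1 (Local bias nearly preserves order).** *Start a local bias of range $R$ from any ranking $\sigma$.*

1. *For every candidate $c$ and time $T$,*
$$\mathbb E|\mathrm{rk}_T(c)-\mathrm{rk}_0(c)|\le C\sqrt{R\,\mathbb E[N_T(c)]\log m},\qquad\text{and}\qquad \mathbb E[N_T(c)]\le 3RT.$$
2. *If the bias is one-sided and $\hat\sigma$ is the ranking after $t\le\infty$ swaps, then*
$$\frac1m\sum_c\mathbb E|\mathrm{rk}_{\hat\sigma}(c)-\mathrm{rk}_\sigma(c)|\le C\sqrt{mR}.$$
3. *If the bias is one-sided, then $\Delta\le Cr$ with probability at least $1-m^{-2}$.*

**Example 4.2 (Short random swaps are not enough).** Allow only swaps of length exactly two. Let $m$ be even, and let $G_2$ occupy position 2 and all odd positions. The candidate in position 2 sinks to the bottom, and its rank changes by $m/2-1$. The proof must therefore use the last inequality in (1), by which a long swap can be imitated by two shorter ones.

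**Proof overview.** Tag a candidate, and consider an observer who sees only the current pattern. The observer's uncertainty about the tagged rank never decreases, and it never exceeds $\log m$.

Each passing raises one rank and lowers another. The tagged rank can therefore drift only if the observer considers one of the two participants more likely to be the tagged one. But a passing can be replaced by two shorter swaps that produce the same pattern, with the two participants exchanged. Whenever the observer can tell the participants apart, this ambiguity increases the uncertainty. The total drift is thus charged to a bounded amount of entropy.

### 4.2 Applications of Theorem 4.1

**Theorem 4.3 (Representational constraints for any number of swaps).** *Let $F$ be Borda, and let the latent rankings be i.i.d. from a distribution with complete consensus. Each voter independently applies the same one-sided local bias for $t$ swaps, where $t\le\infty$ is any fixed function of the latent pattern. Let $M$ consist of $k$ candidates of highest expected latent score, and let $\ell=|M\cap G_2|$. For $\varepsilon,\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$.*

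1. *For arbitrary groups, if $n\ge C(m/k)^2\varepsilon^{-4}\log(m/\delta)$, then*
$$F(\hat S_\ell)\ge\Big(1-\varepsilon-\frac{C\,m^{3/4}R^{1/4}\log^{3/4}m}{k}\Big)\mathrm{OPT}.$$
2. *For the swapping-based model, groups of size at least $\rho m$, and any $k$, if $n\ge C'\varepsilon^{-2}\log(m/\delta)$, then*
$$F(\hat S_\ell)\ge\Big(1-\varepsilon-C'\Big(\frac bm+\frac{\log^{5/4}m}{m^{1/4}}\Big)\Big)\mathrm{OPT}.$$
*Here $C'$ depends only on $\phi$ and $\rho$.*

The value of $\ell$ is the one used in [BCH+23]. Their simulations also choose $t$ as a function of the pattern. Neither the loss nor the required number of voters depends on $t$.

**Theorem 4.4 (Arbitrary electorates).** *Let both groups have size at least $\rho m$. Let each voter apply its own one-sided local bias, with range at most $R$ and the same $\kappa$, stopped at an arbitrary time. Let $F$ be Lipschitz, and let $S$ be an $\alpha$-approximate maximizer of $F$ on the repaired ballots, where $0<\alpha\le1$. Then for all $n$ and $k$,*
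$$\mathbb E[F(S)]\ge\alpha\,\mathbb E[\mathrm{OPT}]-\frac{2b}{m}-\frac C\rho\sqrt{\frac Rm}\,\log^{3/2}m.$$

For constant $\rho$ and $b=O(\sqrt m)$, the loss is $\tilde O(\sqrt{R/m})$. In particular, greedy CC and greedy Monroe [SFS15] keep their approximation guarantees with respect to the latent profile, up to this loss.

**Remark 4.5 (Constraints alone do not suffice here).** Take $k=1$, $\phi=0$, equal groups, and alternating patterns. Choose two candidates $c_g,c'_g$ in each group $G_g$. Let 60% of the voters rank each $c_g$ first in its group and have $t=\infty$. Let the other 40% rank each $c'_g$ first in its group and have $t=0$. All remaining ranks are uniformly random.

For large $m$ and $n\gg\log m$, the normalized latent Borda scores of $c_g$ and $c'_g$ tend to $0.8$ and $0.7$. Their biased leads over an ordinary member of their group tend to $0.6/4$ and $0.4/2$. Every representational constraint therefore elects some $c'_g$, and obtains only $7/8+o(1)$ of the optimum.

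## 5 Proofs of Algorithmic Results

### 5.1 Proof of Theorem 4.1: Order Preservation

Fix a group $G=G_g$. Let the initial ranking and a *tagged* member of $G$ have any joint distribution that is independent of the clocks. At time $s$, let $\eta_s$ be the pattern, and let $X_s$ and $I_s$ be the position and rank of the tagged candidate. Define
$$u_s(\eta,x)=\Pr[X_s=x\mid\eta_s=\eta],\qquad H(s)=-\mathbb E\log u_s(\eta_s,X_s)\in[0,\log m].$$

Let $\omega$ denote the marked rings during $(s,s+1]$. It is independent of $(\eta_s,X_s)$. The pair $(\eta_s,\omega)$ determines $\eta_{s+1}$ and a permutation $\pi$ of positions with $X_{s+1}=\pi(X_s)$. Hence
$$H(s+1)-H(s)=\mathbb E\sum_x u_s(\eta_s,x)\log\frac{u_s(\eta_s,x)}{u_{s+1}(\eta_{s+1},\pi(x))}\ \ge\ \mathbb E\sum_x\xi_x^2,\tag{2}$$
where $\xi_x=\sqrt{u_s(\eta_s,x)}-\sqrt{u_{s+1}(\eta_{s+1},\pi(x))}$. The inequality holds because relative entropy dominates squared Hellinger distance. The same argument on intervals of any length shows that $H$ is nondecreasing.

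Let $\mathcal T(\eta)$ be the set of triples $(x,z,y)$ such that $\{x,y\}$ is active, $z$ lies strictly between $x$ and $y$, and positions $x$ and $z$ both have label $g$. These triples describe the possible passings in $G$. Define the energy
$$\mathcal E(s)=\mathbb E\sum_{(x,z,y)\in\mathcal T(\eta_s)}q(|x-y|)\Big(\sqrt{u_s(\eta_s,x)}-\sqrt{u_s(\eta_s,z)}\Big)^2.$$

**Lemma 5.1 (Entropy controls energy).** *We have $\mathcal E(s)\le CR\,(H(s+1)-H(s))$. Consequently,*
$$\int_0^T\mathcal E(s)\,ds\le CR\,\big(H(T+1)-H(0)\big).$$

*Proof.* Condition on $\eta_s=\eta$ and write $u=u_s(\eta,\cdot)$. Fix $(x,z,y)\in\mathcal T(\eta)$ with $q(|x-y|)>0$, and let $h\ne g$ be the label at $y$.

**Step 1 (Freezing three positions).** Split $\omega$ into $\omega^{\rm in}$, the rings of pairs that meet $\{x,z,y\}$, and the independent remainder $\omega^{\rm out}$. By (1), $\omega^{\rm in}$ has total rate $\Lambda\le6$.

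Let $\zeta$ be the pattern process started from $\eta$ and driven by $\omega^{\rm out}$ alone. Its labels at $(x,z,y)$ stay equal to $(g,g,h)$. Obtain $\zeta'$ and $\zeta''$ from $\zeta$ by changing these labels to $(g,h,g)$ and $(h,g,g)$. Each differs from $\zeta$ by a transposition.

Let $A$ be the event that both of the following hold:

- each ring of $\omega^{\rm out}$ receives the same decision, execute or ignore, in the three current patterns $\zeta,\zeta',\zeta''$;
- at most $2e^{2\kappa}R$ rings of $\omega^{\rm out}$ belong to pairs that straddle $z$.

By bounded influence, rings violating the first condition occur with conditional intensity at most $2\kappa$. That condition therefore holds with probability at least $e^{-2\kappa}$. The expected number of rings straddling $z$ is at most $\sum_d d\,q(d)=R$. Markov's inequality gives $\Pr[A]\ge e^{-2\kappa}/2$.

**Step 2 (Two routes to one pattern).** Define two events.

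- $\mathsf{Long}$: $A$ holds, and $\omega^{\rm in}$ consists of one ring of $\{x,y\}$, with mark below $1/\kappa$.
- $\mathsf{Short}$: $A$ holds, and $\omega^{\rm in}$ consists of a ring of $\{z,y\}$ followed by a ring of $\{x,z\}$, both with marks below $1/\kappa$.

Each of these rings finds the labels $g$ and $h$ in the same order as the active pair $\{x,y\}$, so it is executed. By the definition of $A$, the other positions evolve as in $\zeta$. On both events, the final pattern is therefore $\zeta''_{s+1}$. On $\mathsf{Long}$ we have $\pi(z)=z$, and on $\mathsf{Short}$ we have $\pi(x)=z$.

Given $\omega^{\rm out}\in A$, the two events have respective probabilities
$$\frac{e^{-\Lambda}q(|x-y|)}{\kappa}\qquad\text{and}\qquad\frac{e^{-\Lambda}q(|z-y|)\,q(|x-z|)}{2\kappa^2}\ \ge\ \frac{e^{-\Lambda}q(|x-y|)}{2\kappa^2R},$$
where the inequality uses (1). The quantity $w=\sqrt{u_{s+1}(\zeta''_{s+1},z)}$ depends only on $\omega^{\rm out}$, and
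$$\big(\sqrt{u(x)}-\sqrt{u(z)}\big)^2\le2\big(\sqrt{u(z)}-w\big)^2+2\big(\sqrt{u(x)}-w\big)^2.$$
Multiply by $q(|x-y|)\mathbf 1_A$ and take expectations. This gives
$$q(|x-y|)\big(\sqrt{u(x)}-\sqrt{u(z)}\big)^2\le C\,\mathbb E[\mathbf 1_{\mathsf{Long}}\,\xi_z^2]+CR\,\mathbb E[\mathbf 1_{\mathsf{Short}}\,\xi_x^2].\tag{3}$$

**Step 3 (Summing over triples).** Fix $\omega$ and $z$. Each triple with middle position $z$ for which $\mathsf{Long}$ holds corresponds to a different ring straddling $z$. If there is such a triple, there are at most $2e^{2\kappa}R+1$ such rings in total. So $\xi_z^2$ is counted at most $CR$ times in the first term of (3).

Now fix $\omega$ and $x$. The event $\mathsf{Short}$ holds for at most one triple starting at $x$: the only ring at $x$ identifies $z$, and the other ring at $z$ identifies $y$.

Summing (3) and averaging over $\eta$ gives $\mathcal E(s)\le CR\,\mathbb E\sum_x\xi_x^2$. The first claim follows from (2). The second follows by integration, since $H$ is nondecreasing. ∎

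**Lemma 5.2 (Energy controls drift).** *Let $\psi$ be a 1-Lipschitz function on ranks, and let $N_T$ count the passings involving the tagged candidate. Then*
$$|\mathbb E\psi(I_T)-\mathbb E\psi(I_0)|\le C\sqrt{R\;\mathbb E[N_T]\,\big(H(T+1)-H(0)\big)}.$$

*Proof.* Suppose a swap moves the member of rank $i$ from $x$ down to $y$, passing members of $G$ at $z_1,\dots,z_j$. Put $d_l=\psi(i+l)-\psi(i+l-1)\in[-1,1]$. The value of $\psi$ changes by $\sum_l d_l$ for the mover and by $-d_l$ for the candidate at $z_l$. The expected change for the tagged candidate is thus $\sum_l d_l\,(u(x)-u(z_l))$, where $u=u_s(\eta_s,\cdot)$. Upward moves are symmetric, and no other swap changes a rank in $G$.

Writing $e=\{x,y\}$, Cauchy–Schwarz gives
$$\Big|\frac d{ds}\mathbb E\psi(I_s)\Big|\le\mathbb E\sum_{\mathcal T(\eta_s)}q(e)\lambda(\eta_s,e)\,|u(x)-u(z)|\le\sqrt{\mathcal E(s)}\,\Big(2\,\mathbb E\sum_{\mathcal T(\eta_s)}q(e)\lambda(\eta_s,e)\,(u(x)+u(z))\Big)^{1/2}.$$
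The last expectation equals $\frac d{ds}\mathbb E[N_s]$. Integrate, apply Cauchy–Schwarz in time, and use Lemma 5.1. ∎

We also use a standard entropy bound. For an integer random variable $I$, an interval $B$ of integers, and $a>0$,
$$\mathrm{Ent}(I)\le\log(|B|+2a)+\frac{\mathbb E\,\mathrm{dist}(I,B)}{a}.\tag{4}$$
This follows by comparison with the distribution proportional to $e^{-\mathrm{dist}(i,B)/a}$.

*Proof of Theorem 4.1.* **Part 1.** Tag $c$ and apply Lemma 5.2 with $\psi(i)=|i-\mathrm{rk}_0(c)|$. By (1), $c$ passes others at expected rate at most $2R$, and is passed at rate at most $R$.

**Part 2.** Under a one-sided bias, each swap increases the sum of the positions of $G_2$. The chain therefore stops after at most $m^2$ swaps, with all of $G_1$ above all of $G_2$. As the final pattern is deterministic, $H(\infty)=\mathrm{Ent}(I_\infty)$.

Each candidate moves in only one direction, so it passes others at most $m$ times. Its rank changes by at most $m$ overall, so it is passed at most $2m$ times. Thus
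$$N_\infty(c)\le3m.\tag{5}$$

Let $L=\lceil\sqrt{mR}\rceil$. If $|G|<L$, there is nothing to prove for $G$. Otherwise, partition its ranks into intervals with lengths in $[L,2L]$. Tag a candidate whose initial rank is uniform in one interval $B$, so that $H(0)=\log|B|$. Let $D=\mathbb E\,\mathrm{dist}(I_\infty,B)$. Lemma 5.2, the bound (5), and (4) with $a=L$ give
$$D\le CL\sqrt{\log3+D/L}.$$
Hence $D\le CL$, and so $\mathbb E|I_\infty-I_0|\le CL$. Averaging over intervals and groups proves the claim for $t=\infty$. For finite $t$, apply this bound to the chains started at $\sigma$ and at $\hat\sigma$, and use the triangle inequality.

**Part 3.** We may assume $R\log m\le m$, since otherwise $r>m$. By Part 1 and (5), from every starting ranking,
$$\mathbb E|\mathrm{rk}_\infty(c)-\mathrm{rk}_0(c)|\le D:=C\sqrt{mR\log m}.$$

Suppose the rank of $c$ at some time has moved by at least $8D$. By the strong Markov property and Markov's inequality, it then ends at least $4D$ from its start with probability at least $3/4$. The latter event has probability at most $1/4$. So the rank ever moves by $8D$ with probability at most $1/3$. Restarting after each such move, the probability of $j$ successive moves is at most $3^{-j}$.

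It remains to bound the overshoot of a move. Until the chain stops, some adjacent pair is active, so the total swap rate is at least $1/(\kappa R)$. Swaps longer than $d$ have total rate at most $m\phi^d$. The probability that one ever occurs is therefore at most $\kappa Rm^3\phi^d$. This is at most $m^{-3}$ for $d=\lceil CR\log m\rceil=O(D)$.

Without such swaps, a rank that completes fewer than $j$ moves stays within $j(8D+d)$ of its start. Take $j=\lceil4\log m\rceil$ and a union bound over candidates. ∎

### 5.2 Proof of Theorem 4.3: Representational Constraints

For small committees, we need to know that candidates with nearby ranks stay in nearby positions.

**Lemma 5.3 (Gaps grow slowly).** *In the swapping-based model, let $x_1(s)<x_2(s)<\cdots$ be the positions of one group, and let $j\ge1$. With probability $1-O(1/m)$, for all $i$ and $s$,*
$$x_{i+j}(s)-x_i(s)\le x_{i+j}(0)-x_i(0)+C_\phi\sqrt{jm\log m}.$$

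*Proof.* By reflection, it suffices to treat $G_2$. Constants in this proof depend on $\phi$, and $\mathcal L$ is the generator of the chain. Every $x_l(s)$ is nondecreasing in $s$.

**Step 1 (The chain stops in linear time).** Let $h_l$ count the members of $G_1$ below position $x_l$, and put $\Psi=\sum_l2^l(2^{h_l}-1)$. No swap increases any term. If position $x_l+1$ belongs to $G_2$, then term $l$ is half of term $l+1$. Hence the terms for which position $x_l+1$ belongs to $G_1$ make up at least half of $\Psi$. An adjacent swap, which has rate $1/R$, at least halves such a term.

Thus $\mathcal L\Psi\le-\Psi/(4R)$. Initially $\Psi\le2^{m+1}$, and $\Psi\ge1$ until the chain stops. So it stops by time $8Rm$ with probability at least $1-2e^{-m}$.

**Step 2 (A potential for one gap).** Put $\theta=\sqrt{j\log m/m}\ge m^{-1/2}$. We may assume that $\theta$ is below a small constant, since otherwise the claim is trivial. Choose $d_0=O(\log m)$ with $\sum_{d>d_0}d\,q(d)\le1/m$. Then $e^{\theta d_0}\le\sqrt m$.

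Fix $i$, and define
$$\Gamma=x_{i+j}-x_i,\qquad V=\sum_{l\le i+j}e^{\theta x_l},\qquad W=\sum_{l=i}^{i+j}w_l,\qquad w_l=m^{l-i}e^{-\theta x_l}.$$
Then $e^{\theta\Gamma}\le VW\le2m^{j+1}e^{\theta\Gamma}$. As $V$ never decreases and $W$ never increases, $\mathcal L(VW)\le W\mathcal LV+V\mathcal LW$.

After a swap, $V$ is at most the corresponding sum over the candidates who held the first $i+j$ ranks before it. Therefore
$$\mathcal LV\le V\sum_dq(d)(e^{\theta d}-1)\le(\theta R+C\theta^2)V.$$

Call $l\in[i,i+j)$ *free* if $x_{l+1}-x_l>d_0$. For a free $l$, all moves of length at most $d_0$ are available and pass nobody. They contribute at most $-(\theta R-C\theta^2)w_l$ to $\mathcal LW$. For any other $l\in[i,i+j)$, we have $w_l\le m^{-1}e^{\theta d_0}w_{l+1}\le\theta w_{l+1}$.

If $e^{\theta\Gamma}\ge m^{j+1}$, then also $w_{i+j}\le\theta w_i$. The free indices then carry weight at least $(1-2\theta)W$, and $\mathcal L(VW)\le C\theta^2VW$. If instead $e^{\theta\Gamma}<m^{j+1}$, then $\mathcal L(VW)\le C\,VW\le Cm^{2j+2}$. In both cases, $\Phi=VW+m^{2j+3}$ satisfies $\mathcal L\Phi\le C\theta^2\Phi$.

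So $e^{-C\theta^2s}\Phi(s)$ is a nonnegative supermartingale. With probability at least $1-m^{-2}$ it never exceeds $m^2\Phi(0)$, and then
$$\Gamma(s)\le\Gamma(0)+\frac{Cj\log m}{\theta}+C\theta s\qquad\text{for all }s.$$
Use Step 1 and a union bound over $i$. ∎

*Proof of Theorem 4.3.* Let $p(c)$ and $\hat p(c)$ be the expected latent and biased positions of $c$. By Hoeffding's inequality, with probability at least $1-\delta$ all of them are within
$$\gamma=m\sqrt{\log(4m/\delta)/(2n)}$$
of their averages over the voters. Fix an outcome in this event. Then $\mathrm{OPT}/n\ge k(m-1)/2$, and
$$\frac{\mathrm{OPT}-F(\hat S_\ell)}{n}\le\sum_{c\in\hat S_\ell}p(c)-\sum_{c\in M}p(c)+2k\gamma.\tag{6}$$
Expectations below refer to a fresh voter with rankings $(\sigma,\hat\sigma)$.

**Step 1 (Pairing).** Since $|\hat S_\ell\cap G_2|\ge|M\cap G_2|$, we can match $M\setminus\hat S_\ell$ with $\hat S_\ell\setminus M$ into pairs $(c,c')$ of two kinds. Either both candidates lie in one group, or $c\in G_1$ and $c'\in G_2$. The second kind occurs only if the constraint is slack. Replacing $c'$ by $c$ is feasible in both cases, so
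$$\hat p(c')-\hat p(c)\le2\gamma.\tag{7}$$
For a pair of the second kind, $p(c')\le\hat p(c')$ and $\hat p(c)\le p(c)$. Such a pair contributes at most $2\gamma$ to (6).

**Step 2 (An exchange identity).** Let $c$ dominate $c'$, with both in one group. Put $w(\sigma)=1-\mu(\sigma^{cc'})/\mu(\sigma)$ if $\sigma$ places $c$ above $c'$, and $w(\sigma)=0$ otherwise. Then $w\in[0,1]$.

Suppose $\mathbb E[Z(c)\mid\sigma]$ is a function of the pattern and the position of $c$ only, and the same function serves for $c'$. Pairing $\sigma$ with $\sigma^{cc'}$ gives
$$\mathbb E[Z(c')-Z(c)]=\mathbb E\big[w\,(Z(c')-Z(c))\big].\tag{8}$$
With $Z=\mathrm{pos}_\sigma$, this shows that $p(c)\le p(c')$, with equality only if the two candidates dominate each other. By complete consensus and the choice of $M$, it follows that $c$ dominates $c'$ in every matched pair of the first kind.

Let $y(c)$ be the position in $\hat\sigma$ of the member of $G(c)$ whose *biased* rank is $\mathrm{rk}_\sigma(c)$. This is where $c$ would be if the order within groups had been preserved exactly. Put $\mathrm{err}(c)=|y(c)-\mathrm{pos}_{\hat\sigma}(c)|$.

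Identity (8) applies to $y$. When $c$ is above $c'$, we have $y(c')-y(c)\ge\mathrm{rk}_\sigma(c')-\mathrm{rk}_\sigma(c)$. With (7), every pair of the first kind satisfies
$$\mathbb E\big[w\,(\mathrm{rk}_\sigma(c')-\mathrm{rk}_\sigma(c))\big]\le2\gamma+\mathbb E[\mathrm{err}(c)+\mathrm{err}(c')].\tag{9}$$

**Step 3 (Part 1).** A gap between consecutive members of a group in $\hat\sigma$ contributes to $\mathrm{err}(c)$ for at most $2\Delta$ candidates. Hence $\sum_c\mathrm{err}(c)\le4m\Delta$. By Theorem 4.1(3), the left sides of (9) sum to at most $D:=2k\gamma+Cmr$.

Fix $h>0$ and $\sigma$, and consider the pairs of the first kind with $c$ above $c'$. Among those with rank difference at most $h$, at most $h$ span any given gap between consecutive members of their group. Their position differences therefore sum to at most $2hm$. For every other pair, the position difference is at most $m/h$ times the rank difference.

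By (8), the pairs of the first kind contribute at most $2hm+mD/h$ to (6). Taking $h=\sqrt D$, the relative loss is
$$O\big(\sqrt{mr}/k+\sqrt{\gamma/k}+\gamma/m\big).$$
The assumption on $n$ makes the total of the last two terms at most $\varepsilon$.

**Step 4 (Part 2).** For $c$ above $c'$ in one group,
$$\mathrm{pos}_\sigma(c')-\mathrm{pos}_\sigma(c)\le\frac{\mathrm{rk}_\sigma(c')-\mathrm{rk}_\sigma(c)}{\rho}+2\,\mathrm{imb}(\sigma).\tag{10}$$
Apply Theorem 4.1(3) and Lemma 5.3 with $j=\lceil Cr\rceil$. We may assume $j<\rho m$, since otherwise $m$ is bounded in terms of $\phi$ and $\rho$. Bounding the initial gaps by (10) gives
$$\mathbb E\max_c\mathrm{err}(c)\le C'\big(b+m^{3/4}\log^{5/4}m\big).$$
By (8), (9), and (10), each pair of the first kind contributes at most $C'(\gamma+b+m^{3/4}\log^{5/4}m)$ to (6). There are at most $k$ pairs, and the claim follows. ∎

### 5.3 Proof of Theorem 4.4: Ballot Repair

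Let $\theta=\mathrm{rk}_{\hat\sigma_v}(c)/|G(c)|$. At most $\theta m$ candidates have sorting key at most $\theta$, and at least $\theta m-2$ have a smaller key. So the repaired position of $c$ is within $2$ of $\theta m$. It is therefore within
$$2+\Delta_v/\rho+\mathrm{imb}(\sigma_v)$$
of its latent position, where $\Delta_v$ is the value of $\Delta$ for voter $v$.

Theorem 4.1(3) gives $\mathbb E\Delta_v\le Cr$. Since $\Delta_v$ is a supremum over time, the stopping rule is irrelevant. By Definition 3.1, the largest difference $Z$ between the repaired and latent scores of a committee satisfies $\mathbb EZ\le(b+Cr/\rho)/m$. Finally, $F(S)\ge\alpha\,\mathrm{OPT}-2Z$. ∎

## 6 Impossibility Results

Both results in this section concern the swapping-based model itself. All constants are absolute, and $R_0$ is a sufficiently large constant.

Let $m=2N$. Draw a *random pattern* by choosing its first $N$ labels independently and uniformly, and giving position $N+x$ the label opposite to that of position $x$. Both groups then have size $N$, and Doob's inequality bounds the expected imbalance by $3\sqrt m$. Run the swapping-based model until it stops. Let $J(i)$ be the final rank of the member of $G_2$ whose initial rank is $i$.

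**Theorem 6.1 (Theorem 4.1(2) is tight).** *If $R_0\le R\le m/R_0$, then*
$$\frac1N\sum_i\mathbb E|J(i)-i|=\Omega(\sqrt{mR}).$$

*Proof.* Let $L=\lceil\sqrt{mR}\rceil$, and suppose the average is at most $\varepsilon L$. We reach a contradiction for a small constant $\varepsilon$. The idea is that small displacement produces little entropy but keeps the energy large, against Lemma 5.1.

**Step 1 (Little entropy is produced).** Partition $[N]$ into *blocks* of consecutive ranks, with lengths in $[L,2L]$. For a block $B$, tag a candidate whose initial rank is uniform in $B$, independently of the pattern. Let $u^B_s$ and $H_B$ be the resulting quantities from Section 5.1. By (4) with $a=\sqrt\varepsilon L$,
$$\sum_B\frac{|B|}N\big(H_B(\infty)-H_B(0)\big)\le3\sqrt\varepsilon.\tag{11}$$

By Lemma 5.2, (5), and Jensen's inequality, at every time the mean distance of a candidate's rank from its initial block is at most $C\varepsilon^{1/4}L$. At most $2\varepsilon^{1/8}L$ ranks lie outside a given block and within distance $\varepsilon^{1/8}L$ of it. By Markov's inequality, the expected number of candidates outside their initial blocks is therefore at most $C\varepsilon^{1/8}m$.

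For a position $x$ held by $G_2$ at time $s$, define the vector
$$U(x)=\Big(\sqrt{|B|\,u_s^B(\eta_s,x)}\Big)_B.$$
Its squared coordinates give the conditional distribution, given $\eta_s$, of the initial block of the candidate at $x$. Let $v(x)$ be the standard basis vector of that candidate's current block. Since $\|U-v\|^2\le2(1-\langle U,v\rangle^2)$, we obtain
$$\mathbb E\sum_x\|U(x)-v(x)\|^2\le C\varepsilon^{1/8}m.\tag{12}$$

Put $Q(s)=\mathbb E\sum_{\mathcal T(\eta_s)}q(y-x)\|U(x)-U(z)\|^2$. Lemma 5.1 and (11) give
$$\int_0^\infty Q(s)\,ds\le C\sqrt\varepsilon\,mR.\tag{13}$$
It suffices to show that $Q(s)=\Omega(R^2)$ for all $s\le m/(128R)$. Fix such an $s$.

**Step 2 (The pattern is still random away from the ends).** Run the same dynamics on $\mathbb Z$ from independent uniform labels, and call this process $\tilde\eta$. Product measures of constant density are invariant for exclusion processes with translation-invariant jump rates [Lig85, Theorem VIII.2.1]. Hence $\tilde\eta_s$ also has independent uniform labels.

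Couple the two processes by sharing the initial labels on $[N]$ and the clocks within $[m]$. They agree at a position $x\in[m/8,3m/8]$ unless a chain of rings, traced backward in time from $x$, leaves $[N]$. Since $\sum_dq(d)e^{d/(2R)}\le2$, the expected number of such chains is at most
$$e^{-m/(16R)}\sum_{j\ge0}\frac{(4s)^j}{j!}\le e^{-m/(32R)}.\tag{14}$$

**Step 3 (Good windows).** Let $K=\lceil R\rceil$, and divide $[m/8,3m/8]$ into *cells* of $2K$ positions, discarding the remainder. A cell is *good* if, in $\tilde\eta_s$, its first half has at least $3K/8$ labels 2 and its second half has at least $3K/8$ labels 1. Cells are bad independently, each with probability at most $2e^{-K/32}\le e^{-6}$.

A *window* is a run of $W=\lceil40L/K\rceil=O(\sqrt{m/R})$ consecutive cells. There are $\Omega(m/R)$ windows, which may overlap. A *link* joins two successive good cells of a window, and its length is the difference of their indices. Call a window *good* if:

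- its first cell, its last cell, and at least half of its cells are good;
- the sum of $e^{5j}$ over its links, where $j$ is the length of the link, is at most $100e^6W$;
- $\eta_s$ and $\tilde\eta_s$ differ in at most $K/8$ of its positions.

The first condition fails with probability at most $4e^{-6}$. The sum in the second has mean at most $W\sum_{j\ge1}e^{5j-6(j-1)}\le e^6W$. By (14), the third fails with probability at most $16We^{-m/(32R)}$, which is small because $m/R\ge R_0$. So each window is good with probability at least $1/2$.

**Step 4 (Good windows carry energy).** Fix a good window. In $\eta_s$, each of its good cells has at least $K/4$ labels 2 in its first half and at least $K/4$ labels 1 in its second half. For such a cell $i$, let $\bar U_i$ and $\bar v_i$ be the averages of $U$ and $v$ over the members of $G_2$ in its first half.

For a link $(i,i')$ of length $j$, consider the triples with $x$ in the first half of $i$, $z$ in the first half of $i'$, and $y$ in the second half of $i'$. As $\phi^{2K}\ge e^{-5}$, each has $q(y-x)\ge e^{-5(j+1)}/R$. By Jensen's inequality, they contribute
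$$\Omega\big(R^2e^{-5j}\,\|\bar U_i-\bar U_{i'}\|^2\big)$$
to the sum defining $Q(s)$. Different links use different triples. Let $Q_{\rm win}$ be the part of that sum coming from triples inside the window. Cauchy–Schwarz along the links gives
$$\|\bar U_{\rm first}-\bar U_{\rm last}\|^2\le CWR^{-2}\,Q_{\rm win}.$$

At least $(W/2-2)K/4\ge2L$ members of $G_2$ lie between the first and last cells. So $\bar v_{\rm first}$ and $\bar v_{\rm last}$ have disjoint supports. Each is a probability vector on at most two blocks, because $K\le L$. Thus $\|\bar v_{\rm first}-\bar v_{\rm last}\|^2\ge1$, and
$$1\le3\|\bar U_{\rm first}-\bar v_{\rm first}\|^2+3\|\bar U_{\rm last}-\bar v_{\rm last}\|^2+CWR^{-2}Q_{\rm win}.$$

Sum over good windows and take expectations. Each cell is an end of at most two windows, and each triple lies in at most $W$ windows. With (12) and Jensen's inequality, this yields
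$$\Omega(m/R)\le C\varepsilon^{1/8}m/R+CW^2R^{-2}Q(s).$$
For small $\varepsilon$, it follows that $Q(s)=\Omega(mR/W^2)=\Omega(R^2)$. Integrating up to time $m/(128R)$ contradicts (13). ∎

**Theorem 6.2 (No intervention does better).** *Let $m$ be even, $k=1$, and $R_0\le R\le m/R_0$. There are a Lipschitz score function and two distributions of voters with the following properties.*

- *The groups have equal size, $b\le3\sqrt m$, and every voter follows the swapping-based model with range $1$ or $R$.*
- *For every sufficiently large number $n$ of i.i.d. voters, every algorithm has $\mathbb E[\mathrm{OPT}-F(S)]=\Omega(\sqrt{R/m})$ under one of the two distributions.*

*If also $R\ge R_0\sqrt m$, the same holds for normalized Borda, with loss $\Omega(R/m)$.*

*Proof.* Let $f:[m]\to[0,1]$ satisfy $\frac1{2m}\le f(x)-f(x+1)\le\frac1m$ for $x<m$. The score $F(\{c\})=\frac1n\sum_vf(\mathrm{pos}_{\sigma_v}(c))$ is Lipschitz. Fix a rank $i$ and two candidates $a_1,a_2\in G_2$.

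We use the following voter types, all with $t=\infty$. Candidates not mentioned are placed uniformly at random in the remaining positions of their group.

- $\mathsf{Noisy}(a)$ has the random pattern, gives $a$ rank $i$, and has range $R$.
- $\mathsf{Clean}(a)$ has the random pattern, gives $a$ an independent rank distributed as $J(i)$, and has range $1$.
- $\mathsf{Anchor}$ has pattern $2,1,2,1,\dots$, puts $a_1$ and $a_2$ in positions 1 and 3 in random order, and has range $1$.

A bias of range 1 preserves all ranks. Hence $\mathsf{Noisy}(a)$ and $\mathsf{Clean}(a)$ report identically distributed rankings.

The first distribution gives probabilities $0.9$, $0.05$, and $0.05$ to $\mathsf{Anchor}$, $\mathsf{Noisy}(a_1)$, and $\mathsf{Clean}(a_2)$. The second exchanges $a_1$ and $a_2$. The reports, and therefore the output of any algorithm, have the same law under both.

Let $D$ be the expected latent score of $a$ under $\mathsf{Noisy}(a)$ minus that under $\mathsf{Clean}(a)$. The bound on the imbalance gives
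$$|D|\ge|D_f|-6/\sqrt m,\qquad\text{where } D_f=f(2i)-\mathbb Ef(2J(i)).$$
The total expected score of $G_2$ is the same in both types. So the expected scores of $a_1$ and $a_2$ differ by $0.05\,DN/(N-1)$, with opposite signs under the two distributions.

Every other candidate trails both by at least $1/5$ among $\mathsf{Anchor}$ voters, and so trails both overall. Thus, measured by expected scores, the losses of any output under the two distributions sum to at least $0.05|D|$. Realized scores converge uniformly to their expectations as $n$ grows. For large $n$, one of the distributions therefore forces loss $\Omega(|D|)$.

It remains to choose $i$ and $f$. By Theorem 6.1, some $i$ has $\mathbb E|J(i)-i|=\Omega(\sqrt{mR})$. Both
$$f_0(x)=\frac{m-x}m\qquad\text{and}\qquad f_1(x)=\frac34f_0(x)+\frac{|x-2i|}{4m}$$
are admissible, and $\frac34D_{f_0}-D_{f_1}=\mathbb E|J(i)-i|/(2m)$. One of them therefore has $|D_f|=\Omega(\sqrt{R/m})$. This dominates $6/\sqrt m$ because $R\ge R_0$.

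For Borda, use that $J$ is a permutation. By Theorem 6.1 and Jensen's inequality,
$$\sum_i i\,\big(i-\mathbb EJ(i)\big)=\frac12\sum_i\mathbb E\big(J(i)-i\big)^2=\Omega(m^2R).$$
So some $i$ has $|i-\mathbb EJ(i)|=\Omega(R)$, and for this $i$ we get $|D_{f_0}|=\Omega(R/m)$. This dominates $6/\sqrt m$ when $R\ge R_0\sqrt m$. ∎

## 7 Conclusion and Future Work

For one-sided local biases, approximate order preservation follows from the dynamics, however long the bias acts. What limits recovery is the length of the swaps. With groups of linear size and imbalance $O(\sqrt m)$, the Borda optimum can be recovered when $R=o(m/\log^3m)$. It cannot always be recovered when voters may have range linear in $m$.

Several questions remain. For Borda itself, our bounds leave a gap between $R/m$ and $\sqrt{R/m}$. Theorem 4.3 does not cover small committees with unevenly spread groups, and we have no matching lower bound for its exponents. Our guarantees are asymptotic, and their constants are too large to predict the numbers in simulations with 50 candidates. Finally, SNTV and STV can react strongly to small changes of position, so our guarantees do not apply to them.
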